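# The Exact Trade-off Between Rejection and Total-Variation Accuracy in Modular Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unnormalized gates combine $p$ frozen generative experts by rejection sampling. We determine what the rejections buy, in total variation and in the worst case. A learner sees samples from an arbitrary target at distance $\mathrm{OPT}$ from the nearest expert. It must return a generator with error at most $a\cdot\mathrm{OPT}+\varepsilon$ that examines, on average, at most $N\ge1$ candidate sequences per output. When $p$ is unrestricted and training uses $o(\sqrt{|\mathcal X|})$ samples and black-box expert queries on the domain $\mathcal X$, the best factor $a$ is exactly

$$\alpha(N)=2+\big(\sqrt N-\sqrt{N-1}\big)^2 .$$

The endpoints were known: 3 for mixtures and 2 for unrestricted outputs. We attain the whole curve with a bounded gate of acceptance rate at least $1/N$, learned from $O(\log(p/\delta)/\varepsilon^2)$ target samples with confidence $1-\delta$. The lower bound holds for every black-box decoder, including those that search, backtrack or recombine logits. In particular, left-to-right students without lookahead cannot beat 3, while a gate that rejects at most half of its proposals attains $5-2\sqrt2\approx2.17$.

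## 1 Introduction

Modular learning assembles a generative model from frozen experts and a learned gate (Cortes et al., 2026). Anonymous (2026) proposed dropping the requirement that the gated mixture have unit mass. Their bounded family $\mathcal G_{\infty,1}$ is sampled exactly by rejection. They argue that it is more accurate than normalized gating, through a *Normalization Bonus*, and that it can be distilled into a causal student.

That bonus is a term subtracted from an upper bound. It does not say how much accuracy a given rejection rate can buy, whether another decoder could spend the same effort better, or whether a causal student can keep the gain. Relative entropy is poorly suited to these questions. When the experts equal their sources, the redundancy–capacity theorem shows that a constant mixture already minimizes the worst-case relative entropy among all distributions (Cover & Thomas, 2006, §13.1).

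In total variation, all three questions have sharp answers. We measure a learner by its *approximation factor*, the coefficient of $\mathrm{OPT}$ in its error bound. Mixtures of the experts have optimal factor $3-2/p$ (Aamand et al., 2026a), and unrestricted outputs have optimal factor 2 (Chan et al., 2014; Bousquet et al., 2019). We show that, for unrestricted $p$, the cost of inference determines every value in between.

**Table 1: Optimal factor in total variation, for unrestricted $p$.**

| Acceptance rate $1/N$ | 1 | 0.99 | 0.9 | 0.75 | 0.5 | 0.1 | $\to0$ |
|---|---|---|---|---|---|---|---|
| Factor $\alpha(N)$ | 3 | 2.818 | 2.519 | 2.333 | 2.172 | 2.026 | $\to2$ |

We establish four results.

**(i) An optimal gate at every acceptance rate.** A voting gate in $\mathcal G_{\infty,1}$ attains $\alpha(N)$ for all experts and targets (Theorem 4). Training takes a number of expert calls nearly linear in $p$. The number of experts that score each proposal is bounded independently of $p$.

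**(ii) Optimality among all decoders.** No smaller factor holds for all $p$ unless training uses $\Omega(\sqrt{|\mathcal X|})$ samples or queries (Theorem 5). This applies even to decoders that see the full next-token distributions of all experts.

**(iii) The price of causality.** Under the same restriction on training, students without lookahead have optimal factor 3 (Corollary 6).

**(iv) Robustness to mixture shift.** With exact experts, the best gate of acceptance rate $1/N$ is within a factor $\alpha(N)-1$ of the best monolithic model in the total-variation minimax game. This constant is sharp (Theorem 7).

**Novelty relative to earlier work.** We claim no novelty for the two endpoints. Kale et al. (2026) already attain factor 2 with optimal sample size and nearly linear oracle complexity, by running multiplicative weights over one distance constraint per expert. Our training loop follows that pattern. The new contributions are the curve $\alpha(N)$, a gate that attains it within a prescribed sampling budget, and the lower bound for arbitrary decoders. Appendix A gives further credits.

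## 2 Preliminaries

Let $\pi_1,\dots,\pi_p$, with $p\ge2$, be distributions on a finite set $\mathcal X$ of sequences. For $w$ in the simplex $\Delta$, write $\pi_w=\sum_kw_k\pi_k$. We use $|q|=\sum_xq(x)$, $q(f)=\sum_xq(x)f(x)$ and $\mathrm{TV}(P,Q)=\sum_x(P(x)-Q(x))_+$. For a target $P$, set $\mathrm{OPT}=\min_k\mathrm{TV}(P,\pi_k)$. An *expert call* is a draw from an expert or an evaluation of one likelihood $\pi_k(x)$.

**Bounded gates.** Following Anonymous (2026), let

$$\mathcal G_{\infty,1}=\Big\{g\ge0:\ \sum_k\max_xg(x,k)\le1\Big\},\qquad \pi_g(x)=\sum_kg(x,k)\pi_k(x),$$

and put $Z_g=|\pi_g|$ and $q_g=\pi_g/Z_g$. To sample $q_g$, fix $w\in\Delta$ with $w_k\ge\max_xg(x,k)$. Draw $k\sim w$ and $x\sim\pi_k$, and accept with probability $g(x,k)/w_k$. The acceptance rate is $Z_g$.

**Lemma 1 (Gates and selection rules).** *For a distribution $q$ and a real $N\ge1$, the following are equivalent.*

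*(a) $q=q_g$ for some $g\in\mathcal G_{\infty,1}$ with $Z_g\ge1/N$.*

*(b) $q$ is the output law of a procedure that makes at most $N$ adaptive draws from the experts in expectation and returns one of them.*

*(c) $q\le N\pi_w$ for some $w\in\Delta$.*

The proof is in Appendix B.1.

**General decoders.** A *prefix query* returns the next-token distributions of all experts at a chosen prefix. A *decoder* is a randomized algorithm that makes prefix queries and almost surely outputs a sequence. The *width* of a run is the size of the smallest set of sequences that contains the output and has every query as a prefix of some member.

Rejection sampling has width at most its number of proposals. A student that queries only the text it has already emitted has width 1. On sequences of length $\ell$, an expert call can be simulated by $\ell$ prefix queries.

**The constants.** For real $N\ge1$, define

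$$c=\big(\sqrt N-\sqrt{N-1}\big)^2,\qquad \rho(N)=1+c=\frac2{1+\sqrt{1-1/N}},\qquad \alpha(N)=1+\rho(N).$$

Then $0<c\le1/N$ and $\rho^2=4Nc$. Both our upper and lower bounds rest on the resulting identity

$$Nu^2-\rho u+c=\big(\sqrt N\,u-\sqrt c\big)^2. \tag{1}$$

## 3 Voting Gates

### 3.1 Votes and the Budget Inequality

**A. Votes.** Lift $\mathcal X$ to the pairs $z=(x,y)$ with $y\ge0$, and write $\int$ for $\sum_x\int_0^\infty dy$. Expert $k$ *endorses* $z$ if $y<\pi_k(x)$. Let $I_k(z)$ be the indicator of this event, so that $\int I_k=1$. For $w\in\Delta$ with positive entries, the *vote* is

$$u(z)=\sum_kw_kI_k(z).$$

A *lifted proposal* for $w$ draws $k\sim w$, then $x\sim\pi_k$, then $y$ uniformly from $[0,\pi_k(x))$. Its density is $u$. For a threshold $\tau>0$, put

$$H=\{z:u(z)>\tau\},\qquad m=\int 1_H,\qquad h=1_H\cdot\min(1,Nu).$$

Thus $h$ fills the well-endorsed region as far as $N$ proposals allow.

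**B. Tests.** At each $x$, sort the experts by increasing $\pi_k(x)$, breaking ties by index. Assign them consecutive subintervals of $[0,1]$ of lengths $w_k$. Let $\psi_k(x)\in[0,1]$ be the fraction of expert $k$'s interval that lies below $1-\tau$. The endorsers of $(x,y)$ occupy $[1-u,1]$, so

$$\sum_kw_k\psi_k=(1-\tau)_+,\qquad \sum_kw_k\psi_kI_k=(u-\tau)_+. \tag{2}$$

In particular, $\psi_kI_k$ vanishes outside $H$. Define

$$G_0=m-1,\qquad G_k=1-\int I_kh-\rho\,\big[P(\psi_k)-\pi_k(\psi_k)\big]\quad(1\le k\le p).$$

The bracket is at most $\mathrm{TV}(P,\pi_k)$. A small $G_k$ therefore certifies that $h$ covers most of expert $k$, and a small $G_0$ certifies that $h$ uses little more than unit mass.

**Lemma 2 (Budget inequality).** *For every $P$, every positive $w\in\Delta$ and every $\tau>0$,*

$$\sum_{k=1}^pw_kG_k+(\rho\tau-c)\,G_0\le0 .$$

The proof is in Appendix B.2.

**C. Geometric interpretation.** Consider a unit of lifted volume with vote $u<1/N$. A model that fills it is thereby at average distance at least $1-u$ from the experts. A gate can fill only a fraction $Nu$ of it, which leaves expert mass $u(1-Nu)$ uncovered. By (1), the supremum of $u(1-Nu)/(1-u)$ is exactly $c$.

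### 3.2 Algorithm and Convergence

Fix $\varepsilon,\delta\in(0,1)$ and assume for now that $N\le2/\varepsilon$. Set

$$\eta=\frac{\varepsilon}{204},\qquad T=\Big\lceil\frac2{\eta^2}\log\frac{4(p+1)}\delta\Big\rceil,\qquad s=\Big\lceil\frac{N^2}{\eta^4}\Big\rceil,\qquad n_0=\Big\lceil\frac{7N}{\eta^2}\log\frac4\delta\Big\rceil .$$

**Algorithm 1 (Training).** Initialize $W_0=W_1=\dots=W_p=1$. For $t=1,\dots,T$:

1. Set $w_{t,k}=W_k/\sum_{j\ge1}W_j$, $\ \sigma_t=W_0/\sum_{j\ge1}W_j$ and $\tau_t=(c+\sigma_t)/\rho$.
2. Independently draw $\tau$ uniformly from $[\tau_t,\tau_t+\eta]$, a target sample $X\sim P$, and a lifted proposal $z=(Y,y)$ for $w_t$.
3. With $u,H,h,\psi$ defined by $(w_t,\tau)$, compute $\omega=1_H(z)/u(z)$ and
$$\widehat G_0=\omega-1,\qquad \widehat G_k=1-\rho\,\psi_k(X)+\omega I_k(z)\big(\rho\,\psi_k(Y)-h(z)\big).$$
4. Update $W_i\leftarrow W_i/(1-\eta\widehat G_i)$ for $i=0,\dots,p$.

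A round uses one target sample, one expert draw and $2p$ likelihoods. It needs neither a projection nor a partition function.

Let $\bar h$ be the average of $h$ over the rounds and over the uniform law of $\tau$ in each round. Put $\bar q(x)=\int_0^\infty\bar h(x,y)\,dy$.

**Proposition 3 (Convergence).** *With probability at least $1-\delta/2$, we have $|\bar q|\le1+50\eta$ and, for every $k$,*

$$\sum_x(\pi_k-\bar q)_+\le\rho\,\mathrm{TV}(P,\pi_k)+50\eta .$$

The proof is in Appendix B.3.

### 3.3 Inference

Define

$$A_t(u)=\min\Big(1,\frac{(u-\tau_t)_+}{\eta}\Big)\cdot\min\Big(1,\frac1{Nu}\Big),\qquad A_t(0)=0 .$$

The first factor discards proposals with too few endorsers. The second thins proposals that are already drawn often enough.

**Algorithm 2 (Sampling).** Repeat until a sequence is output:

1. Draw $t$ uniformly from $\{1,\dots,T\}$, and draw a lifted proposal $z=(x,y)$ for $w_t$.
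2. Let $\hat u$ be the fraction of endorsers of $z$ among $s$ experts drawn independently from $w_t$. If $p\le s$, use the exact vote instead. The proposal *passes* with probability $A_t(\hat u)$.
3. If it passes, output $x$. Otherwise output $x$ with probability $\beta$.

The scalar $\beta$ is set once, after training. Run steps 1 and 2 independently $n_0$ times, and let $\hat\mu$ be $N$ times the pass frequency. Put $\mu_0=\min(1,\hat\mu-\eta)$ and $\beta=(1-\mu_0)/(N-\mu_0)$, with $\beta=0$ if $\mu_0=1$.

If the given budget exceeds $2/\varepsilon$, both algorithms are run with $N=2/\varepsilon$.

**Theorem 4 (Upper bound).** *Let $N\ge1$ and $\varepsilon,\delta\in(0,1)$. For all experts and every target $P$, the following holds with probability at least $1-\delta$. Algorithm 2 samples exactly from $q_g$ for a gate $g\in\mathcal G_{\infty,1}$, its acceptance rate is $Z_g\ge1/N$, and*

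$$\mathrm{TV}(\pi_k,q_g)\le\rho(N)\,\mathrm{TV}(\pi_k,P)+\varepsilon\quad\text{for every }k. \tag{3}$$

*Consequently,*

$$\mathrm{TV}(P,q_g)\le\alpha(N)\,\mathrm{OPT}+\varepsilon .$$

*Training and calibration use $O(\log(p/\delta)/\varepsilon^2)$ target samples and $O(Np\log(p/\delta)/\varepsilon^2)$ expert calls. Each proposal uses one expert draw and $O(\min\{p,N^2/\varepsilon^4\})$ likelihoods.*

The proof is in Appendix B.4. Any constant factor requires $\Omega(\log p/\varepsilon^2)$ samples in general (see Aamand et al., 2026a).

## 4 Lower Bound for All Decoders

**Theorem 5 (Lower bound).** *Let $N\ge1$ and $0\le a<\alpha(N)$. There exist $p$ and $\varepsilon,\delta,\kappa>0$ such that the following holds on $\mathcal X=\{0,1\}^\ell$ for all large $\ell$. Consider a learner that receives at most $\kappa\sqrt{|\mathcal X|}$ target samples and is of one of two types.*

*(a) It knows the experts completely and returns a gate $g\in\mathcal G_{\infty,1}$. Its cost is $1/Z_g$.*

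*(b) It accesses the experts only through at most $\kappa\sqrt{|\mathcal X|}$ prefix queries and returns an arbitrary decoder. Its cost is the decoder's expected width.*

*Then there are $p$ experts and a target $P$ for which, with probability greater than $\delta$, either the cost exceeds $N$ or the output law $q$ has $\mathrm{TV}(P,q)>a\cdot\mathrm{OPT}+\varepsilon$.*

The proof is in Appendix C. Together with Theorem 4, it shows that for $0<c\le1$, guaranteeing factor $2+c$ for all $p$ costs exactly $(1+c)^2/(4c)$ candidates per output on average.

**Corollary 6 (Price of causality).** *Consider learners that use $o(\sqrt{|\mathcal X|})$ samples and prefix queries, and that return a left-to-right student which queries the experts only on the text it has emitted. Their optimal factor for unrestricted $p$ is 3, however the student combines the experts' predictions.*

*Proof.* Such a student has width 1, so Theorem 5(b) applies with $N=1$. Conversely, Theorem 4 with $N=1$ returns a constant mixture, which can be generated from left to right. ∎

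The inheritance theorem of Anonymous (2026) is conditional on a small distillation error. By Corollary 6, no black-box procedure of this size can always make that error vanish. Otherwise, distilling our gate with $N=2$ would give a student with factor below 3.

## 5 Robustness to Mixture Shift

Let $P_1,\dots,P_p$ be sources with expert errors $e_k=\mathrm{TV}(P_k,\pi_k)$, and let $P_\lambda=\sum_k\lambda_kP_k$. The best unrestricted monolithic model has worst-case risk $V^*=\min_q\max_{\lambda\in\Delta}\mathrm{TV}(P_\lambda,q)$.

**Theorem 7 (Robust guarantees).** *Let $N\ge1$.*

*(a) There is a single gate $g\in\mathcal G_{\infty,1}$ with $Z_g\ge1/N$ such that, for every $\lambda\in\Delta$,*

$$\mathrm{TV}(P_\lambda,q_g)\le\rho(N)\,V^*+\alpha(N)\sum_k\lambda_ke_k .$$

*No coefficient of $V^*$ smaller than $\rho(N)$ is valid for all $p$, even when every $e_k=0$.*

*(b) From $O\big((p\log(2/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ unlabeled samples of $P_\lambda$, with $\lambda$ unknown, one can learn a gate that satisfies $Z_g\ge1/N$ and $\mathrm{TV}(P_\lambda,q_g)\le\alpha(N)\sum_k\lambda_ke_k+\varepsilon$ with probability at least $1-\delta$. The procedure takes time exponential in $p$.*

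The proof is in Appendix D. With exact experts, a constant mixture can lose a factor arbitrarily close to 2 against the monolithic optimum. Rejecting at most a quarter of the proposals reduces this to $4/3$.

## 6 Conclusion

In total variation and for unrestricted $p$, the worst-case value of sub-normalization is an explicit function of the acceptance rate. Under the training limits of Theorem 5, bounded gates attain the best factor available to any black-box decoder of the same expected width, and students without lookahead lose the entire gain. Appendix E lists the limitations.

## A Extended Discussion of Related Work

**Hypothesis selection.** Factor 3 goes back to Yatracos (1985). Bousquet et al. (2019) reached factor 2 by seeking a distribution that is as close to each hypothesis as the target is. Inequality (3) is a budgeted form of their criterion, and weighted dual tests also come from their work. Bousquet et al. (2021) made the sample size nearly optimal, and Kale et al. (2026) made it optimal with an efficient learner. Zou (2026) used weighted medians for fast proper selection; see also Aamand et al. (2026b). Our thresholds are weighted quantiles. To our knowledge, none of these works determines the factor attainable at a given sampling cost between the two endpoints.

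**Lower bounds.** Hiding the target behind random spikes and holes, which a birthday argument makes invisible, follows Chan et al. (2014), Bousquet et al. (2019) and Aamand et al. (2026a). We add a region whose vote is tuned to the budget, and we conceal it behind uninformative prefixes.

**Rejection sampling.** Block & Polyanskiy (2023) and Verine et al. (2024) study budgeted rejection from a single proposal, given access to the target's likelihood ratio. Here the target is known only through samples, and the proposal must be learned. The lifting is the one used in slice sampling (Neal, 2003). Thinning by the reciprocal of the vote comes from Karp et al. (1989). Kalai et al. (2025) use agreement among models in a rejection sampler to obtain safety guarantees.

## B Proofs for Voting Gates

### B.1 Proof of Lemma 1

The sampler of Section 2 shows that (a) implies (b).

Assume (b), and let $n_k$ be the expected number of draws from expert $k$. The decision to make a draw precedes its outcome. Hence the expected number of draws equal to $x$ is $\sum_kn_k\pi_k(x)$, which bounds $q(x)$. Since $\sum_kn_k\le N$, (c) holds with $w\propto(n_k)$.

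Assume (c). Set $g(x,k)=w_kq(x)/(N\pi_w(x))$, with $0/0=0$. Then $g(x,k)\le w_k$ and $\pi_g=q/N$, which gives (a). ∎

### B.2 Proof of Lemma 2

If $\tau>1$, then $h=0$ and $\psi=0$. Thus $G_k=1$, $G_0=-1$ and $\rho\tau-c>1$, and the claim follows.

Let $\tau\le1$. Since $\pi_k(\psi_k)=\int I_k\psi_k$, the identities (2) give

$$\sum_kw_kG_k=1-\int uh-\rho(1-\tau)+\rho\int_H(u-\tau)=(\rho\tau-c)+\int_H\big(\rho u-uh-\rho\tau\big).$$

On $H$ we have $\rho u-uh\le c$. Indeed, if $Nu\ge1$, the left side equals $cu$. Otherwise it equals $\rho u-Nu^2$, and (1) applies. The sum is therefore at most $(\rho\tau-c)(1-m)$. ∎

### B.3 Proof of Proposition 3

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Let $W_{t,i}$ be the weights at the start of round $t$, and put

$$\Phi_t=\sum_{i=0}^pW_{t,i},\qquad \nu_i=\frac{W_{t,i}}{\Phi_t},\qquad \bar G_{t,i}=\mathbb E_t\widehat G_i,\qquad \Gamma_i=\frac1T\sum_t\bar G_{t,i}.$$

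Thus $\nu_0=\sigma_t/(1+\sigma_t)$ and $\nu_k=w_{t,k}/(1+\sigma_t)$.

*Step 1: means.* Given $\tau$, the proposal has density $u$, so $\omega f(z)$ has mean $\int_Hf$. Both $I_kh$ and $I_k\psi_k$ vanish outside $H$. Hence $\widehat G_i$ is unbiased for $G_i$.

We have $\rho\tau-c=\sigma_t+\rho(\tau-\tau_t)$, $G_0\ge-1$ and $\rho\le2$. Lemma 2 therefore gives $\sum_kw_{t,k}G_k+\sigma_tG_0\le2\eta$. Averaging over $\tau$,

$$\sum_i\nu_i\bar G_{t,i}\le2\eta. \tag{4}$$

*Step 2: ranges and second moments.* Since $\tau\ge c/\rho=\rho/(4N)\ge1/(4N)$, we have $0\le\omega\le4N$. Also $|1-\rho\psi_k|\le1$ and $|\rho\psi_k-h|\le2$. Hence $|\widehat G_i|\le9N$, and $N\le2/\varepsilon$ gives $|\eta\widehat G_i|\le1/2$. In particular, all weights stay positive.

Next, $\widehat G_k^2\le2+8\omega^2I_k(z)$ and $\omega^2u(z)=\omega$, so $\sum_kw_{t,k}\widehat G_k^2\le2+8\omega$.

If $\omega>0$, then $\tau_t<u(z)\le1$. This forces $\sigma_t<1$, and so $\sigma_t\le(c+\sigma_t)/(1+c)=\tau_t$. Thus $\sigma_t\omega\le1$ always, and $\sigma_t\widehat G_0^2\le\sigma_t(\omega^2+1)\le\omega+\sigma_t$. Together,

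$$\sum_i\nu_i\widehat G_i^2\le2+9\omega. \tag{5}$$

*Step 3: two supermartingales.* For $v\le1/2$ we have $1/(1-v)\le1+v+2v^2$. Using (4), (5) and $\mathbb E_t\omega=1+\bar G_{t,0}$,

$$\mathbb E_t\frac{\Phi_{t+1}}{\Phi_t}\le\exp\big(\eta^2(24+18\bar G_{t,0})\big),\qquad \mathbb E_t\frac{W_{t,i}}{W_{t+1,i}}=1-\eta\bar G_{t,i}\le e^{-\eta\bar G_{t,i}}.$$

Iterating these bounds gives

$$\mathbb E\big[\Phi_{T+1}e^{-\eta^2T(24+18\Gamma_0)}\big]\le p+1,\qquad \mathbb E\big[e^{\eta T\Gamma_i}/W_{T+1,i}\big]\le1 .$$

Let $\Lambda=\log(4(p+1)/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all $p+2$ bracketed quantities are at most $e^\Lambda$. On this event, $W_{T+1,i}\le\Phi_{T+1}$ yields

$$\Gamma_i\le\frac{2\Lambda}{\eta T}+\eta(24+18\Gamma_0)\le25\eta+18\eta\,\Gamma_0\qquad(0\le i\le p).$$

Since $18\eta\le1/2$, the case $i=0$ gives $\Gamma_0\le50\eta$. It follows that $\Gamma_i\le50\eta$ for every $i$.

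*Step 4: conclusion.* Because $h\le1_H$, we have $|\bar q|\le1+\Gamma_0$. Because $0\le\bar h\le1$, we have $\int_0^\infty I_k\bar h\,dy\le\min(\pi_k(x),\bar q(x))$ at each $x$. Hence

$$\sum_x(\pi_k-\bar q)_+\le1-\int I_k\bar h\le\Gamma_k+\rho\,\mathrm{TV}(P,\pi_k).\qquad∎$$

### B.4 Proof of Theorem 4

First let $N\le2/\varepsilon$, and work on the event of Proposition 3. Put $\bar w=\frac1T\sum_tw_t$ and

$$\tilde q(x)=N\Pr[\text{a trial proposes }x\text{ and it passes}]\le N\pi_{\bar w}(x).$$

*Sampled votes.* In round $t$, the average of $h$ over $\tau$ equals $NuA_t(u)$. With exact votes we would therefore have $\tilde q=\bar q$. The function $A_t$ is Lipschitz with constant $1/\eta+N\le2/\eta$, and $\mathbb E|\hat u-u|\le1/(2\sqrt s)$. Hence $\|\tilde q-\bar q\|_1\le N/(\eta\sqrt s)\le\eta$. Writing $\mu=|\tilde q|$, we obtain

$$\mu\le1+51\eta,\qquad \sum_x(\pi_k-\tilde q)_+\le\rho\,\mathrm{TV}(P,\pi_k)+51\eta .$$

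*Calibration.* The estimate $\hat\mu$ averages $n_0$ independent variables in $[0,N]$ with mean $\mu$ and variance at most $N\mu\le3N$. Bernstein's inequality gives

$$\Pr[|\hat\mu-\mu|>\eta]\le2e^{-n_0\eta^2/(7N)}\le\delta/2 .$$

Outside this event, $0\le\mu-\mu_0\le51\eta$.

Let $q'=(1-\beta)\tilde q+\beta N\pi_{\bar w}$. Then $q'\ge\tilde q$, and a single trial outputs $x$ with probability $q'(x)/N$. Since $\beta\in[0,1]$ and $(1-\beta)\mu_0+\beta N=1$,

$$|q'|=1+(1-\beta)(\mu-\mu_0)\in[1,\,1+51\eta].$$

*The gate.* Define $g(x,k)=\frac1T\sum_tw_{t,k}\Pr[\text{output}\mid t,k,x]$, with $g(x,k)=0$ if $\pi_k(x)=0$. Then $g(x,k)\le\bar w_k$, so $g\in\mathcal G_{\infty,1}$. Moreover $\pi_g=q'/N$. The acceptance rate is thus $Z_g=|q'|/N\ge1/N$, and the output law is $q_g=q'/|q'|$.

Normalizing $q'$ removes mass at most $51\eta$, so

$$\mathrm{TV}(\pi_k,q_g)\le\sum_x(\pi_k-q')_++51\eta\le\rho\,\mathrm{TV}(P,\pi_k)+\varepsilon/2 .$$

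If $N>2/\varepsilon$, the algorithm runs at budget $2/\varepsilon$. Its acceptance rate still exceeds $1/N$, and $\rho(2/\varepsilon)\le1+\varepsilon/2\le\rho(N)+\varepsilon/2$. This proves (3) in both cases.

The bound on $\mathrm{TV}(P,q_g)$ follows from the triangle inequality at the nearest expert. The resource bounds follow from the values of $T$, $n_0$ and $s$. ∎

## C Proof of Theorem 5

### C.1 The Experts

By (1), $1-Nu^2\le\rho(1-u)$, with equality at $u=\sqrt{c/N}$. Hence

$$\sup_{0<u<1}\frac{1-Nu^2}{1-u}=\rho. \tag{6}$$

For $N=1$, the supremum is approached as $u\to1$.

Choose a rational $u\in(0,1)$, then a large $p$ with $up$ an integer, then a small $\theta$ that is a power of $1/2$. Put

$$d=\theta/u<1,\qquad r=d(1-u),\qquad \gamma=\frac{pr}{1-d}.$$

By (6), these choices can be made so that

$$\Theta:=\frac{1-Nu^2-1/p}{1-u}+\frac1{1+\gamma}>a .$$

Let $M$ be a large integer with $M/(1+\gamma)$ also an integer.

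A sequence encodes a triple $(v,S,b)$. Its first $\ell-\ell_0$ bits form a *label* $v$, and there are $L=2^{\ell-\ell_0}$ labels. The last $\ell_0$ bits encode a set $S\subseteq[p]$ and a serial number $b\in[M]$, where $\ell_0$ depends only on $p$ and $M$. Unused codewords have probability zero. At prefixes of probability zero, next-token distributions are uniform.

Let $R$ be a uniformly random set of $\theta L$ labels. Define

$$D=\{v\in R,\ |S|=up\},\qquad B_i=\{v\notin R,\ S=\{i\}\},\qquad B=\bigcup_iB_i .$$

Let $P_\circ$ spread mass $d$ uniformly on $D$ and mass $1-d$ uniformly on $B$. The experts are

$$\pi_k=P_\circ\cdot1[k\in S]\ \text{ on }D,\qquad \pi_k=(1+\gamma)P_\circ\ \text{ on }B_k,\qquad \pi_k=P_\circ\ \text{ elsewhere}.$$

Relative to $P_\circ$, each expert loses mass $r$ on $D$ and gains mass $r$ on $B_k$. It is therefore a distribution, with $\pi_k(D)=\theta$.

Under every expert the label is uniform. A query shorter than a label thus reveals nothing about $R$. Any other query reveals at most whether its own label belongs to $R$.

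### C.2 The Target

Draw $k$ uniformly from $[p]$. A *cell* is the set of $M$ sequences with a given $(v,S)$. The target $P$ gives each cell the same mass as $P_\circ$ does, and distributes it as follows, independently across cells.

- In a cell of $D$ with $k\notin S$, all the mass goes to one uniformly random serial number.
- In a cell of $B_k$, the mass is spread evenly over a uniformly random set of $M/(1+\gamma)$ serial numbers. On that set $P=\pi_k$.
- In all other cells, $P=P_\circ=\pi_k$.

Only cells of the first kind contain points with $P>\pi_k$. Hence $\mathrm{OPT}\le\mathrm{TV}(P,\pi_k)=r$.

### C.3 The Error of Any Generator

Let $n=\lfloor\kappa2^{\ell/2}\rfloor$, and give the learner exactly $n$ samples. Let $F$ consist of their labels and, for type (b), the labels queried during training. Then $|F|\le2n$. Let $D^\circ$ be the part of $D$ whose labels lie outside $F$, and define the test set

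$$E=\{x\in\operatorname{supp}P\cap(D\cup B_k):\ \text{the label of }x\text{ is not in }F\}.$$

Every label has $P$-mass at most $1/(uL)$. Therefore

$$P(E)\ge d+\frac{1-d}p-\frac{2n}{uL},$$

and two samples share a label with probability at most $n^2/(uL)$.

Condition on $R$, the samples and the learner's coins. These determine $q$ and $F$. Suppose that the sampled labels are distinct. After averaging over the choices within cells, such a sample has the same probability as under $P_\circ^{\otimes n}$, whatever $k$ is. So $k$ is still uniform. Given $k$, the choices in cells with labels outside $F$ keep their prior law.

Consequently, a point of $D^\circ$ lies in $E$ with probability at most $u+1/M$. A point of $B$ lies in $E$ with probability at most $1/(p(1+\gamma))$. No other point lies in $E$. Also,

$$\frac{1-d}p-\frac1{p(1+\gamma)}=\frac{r}{(1-d)(1+\gamma)}-\frac dp\ \ge\ \frac r{1+\gamma}-\frac dp .$$

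Using $\mathrm{TV}(P,q)\ge P(E)-q(E)$, we obtain

$$\mathbb E\,\mathrm{TV}(P,q)\ge d-\frac dp+\frac r{1+\gamma}-u\,\mathbb E\,q(D^\circ)-\frac1M-\frac{2n+n^2}{uL}. \tag{7}$$

### C.4 The Budget Limits the Mass on $D^\circ$

Suppose that on every instance the learner meets both the cost bound and the error bound with probability at least $1-\delta$. We claim that, as $\ell\to\infty$,

$$\mathbb E\,q(D^\circ)\le N\theta+(N+3)\sqrt\delta+o(1). \tag{8}$$

*Type (a).* When $Z_g\ge1/N$, Lemma 1 gives $q(D)\le N\theta$. The expectation is thus at most $N\theta+\delta$.

*Type (b).* Run the decoder once. List, in order of appearance, the distinct labels outside $F$ that occur in its queries or its output. Their number $K$ is at most the width. Let $J=\lceil\delta^{-1/2}\rceil$. The cost guarantee and Markov's inequality give

$$\mathbb E\min(K,J)\le N+\delta J,\qquad \Pr[K>J]\le\delta+N/J .$$

Reveal the membership in $R$ of each label when it first appears, both in training and in this run. Since $|R|$ is fixed, the likelihood of the target sample depends on $R$ only through the membership of the sampled labels. The query answers likewise depend only on revealed memberships. Given the transcript, $R$ is therefore uniform among the sets consistent with it.

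For $i\le J$, the existence and identity of the $i$-th new label are decided before its membership is revealed. Its conditional probability of lying in $R$ is at most $\theta L/(L-2n-J)$. An output in $D^\circ$ requires some new label to lie in $R$. Hence

$$\mathbb E\,q(D^\circ)\le\frac{\theta L}{L-2n-J}\,(N+\delta J)+\delta+\frac NJ .$$

Since $n=o(L)$, $\delta J\le2\sqrt\delta$ and $1/J\le\sqrt\delta$, this proves (8).

### C.5 Conclusion

Substitute (8) and $\theta=du$ into (7), and use $n^2/L\le\kappa^22^{\ell_0}$. This gives

$$\mathbb E\,\mathrm{TV}(P,q)\ge r\Theta-\frac1M-(N+3)\sqrt\delta-\frac{\kappa^22^{\ell_0}}u-o(1).$$

The assumed error guarantee gives $\mathbb E\,\mathrm{TV}(P,q)\le ar+\varepsilon+\delta$.

Let $\xi=r(\Theta-a)>0$. Choose $M$, $\varepsilon$ and $\delta$ so that $1/M+(N+3)\sqrt\delta+\varepsilon+\delta<\xi/2$. This fixes $\ell_0$. Then choose $\kappa$ so that $\kappa^22^{\ell_0}/u<\xi/4$. For all large $\ell$, the two bounds contradict each other. ∎

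## D Proof of Theorem 7

*Part (a), upper bound.* Let $q^*$ attain $V^*$. Apply Theorem 4 with target $q^*$ and let $\varepsilon\to0$. The set $\{g\in\mathcal G_{\infty,1}:Z_g\ge1/N\}$ is compact, and $q_g$ is continuous on it. Some gate in this set therefore satisfies

$$\mathrm{TV}(\pi_k,q_g)\le\rho\,\mathrm{TV}(\pi_k,q^*)\le\rho\,(V^*+e_k)\quad\text{for all }k.$$

Hence $\mathrm{TV}(P_k,q_g)\le\rho V^*+\alpha e_k$. Convexity extends this to every $P_\lambda$.

*Part (a), sharpness.* Take the experts of Appendix C.1 for any fixed $R$, and let $P_k=\pi_k$. Then $0<V^*\le\max_k\mathrm{TV}(\pi_k,P_\circ)=r$.

Let $E_k=\{x\in D:k\in S\}\cup B_k$, so that $\pi_k(E_k)=d+(1-d)/p$. If $Z_g\ge1/N$, Lemma 1 gives $q_g(D)\le Ndu$, and thus

$$\frac1p\sum_kq_g(E_k)=u\,q_g(D)+\frac{q_g(B)}p\le Ndu^2+\frac1p .$$

Some source is therefore at distance at least

$$d\Big(1-Nu^2-\frac1p\Big)=r\cdot\frac{1-Nu^2-1/p}{1-u}$$

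from $q_g$. By (6), the last fraction can be made arbitrarily close to $\rho$.

*Part (b).* Consider the mixtures $\pi_{w^{(j)}}$ whose weights are multiples of $1/\lceil3p/\varepsilon\rceil$. There are $\exp(O(p\log(2/\varepsilon)))$ of them. One lies within $\varepsilon/6$ of $\pi_\lambda$, and hence within $\sum_k\lambda_ke_k+\varepsilon/6$ of $P_\lambda$.

Apply Theorem 4 to these mixtures with accuracy $\varepsilon/2$, obtaining a gate $g'$. Since $\alpha\le3$, its error is as claimed. Finally, $g(x,k)=\sum_jg'(x,j)\,w^{(j)}_k$ belongs to $\mathcal G_{\infty,1}$ for the original experts and has $\pi_g=\pi_{g'}$. ∎

## E Limitations

The results concern total variation on whole sequences. They are informative only when the benchmark error is a small enough constant, which can fail for long texts. They give no improved bound in relative entropy.

The curve is a worst case over $p$, and smaller factors are possible for a fixed number of experts. The budget $N$ counts candidate sequences in expectation. We do not determine the optimal factor under a hard cap on candidates, or the optimal number of likelihood evaluations per candidate.

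The lower bound for general decoders assumes black-box access, so it does not cover methods that inspect the experts' parameters. We report no experiments.
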